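\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mylemma}{Lemma}

\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Fisher Information Approximation for Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the error made when the Fisher Information of a Partially Observed Markov Decision Process is computed from a window of $m+1$ recent observations. Thorbergsson and Hooker proved that, under a strong mixing condition with coefficient $\rho$, the error per observation is $O(\rho^{m/2})$ for every control policy. We give a short proof from first principles, which uses one inequality for skew-symmetric matrices and the product rule. The argument applies to each data record separately, gives the rate $(m+1)\rho^m$, and recovers the original explicit constant. The companion bound on the information lost by the finite-window control policy is obtained as a consequence.
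\end{abstract}

\section{Introduction} \label{sec:intro}

In a Partially Observed Markov Decision Process (POMDP), an experimenter steers a hidden Markov chain and sees only noisy measurements of it. When the dynamics involve an unknown parameter $\theta$, it is natural to choose the controls that maximize the Fisher Information for $\theta$. The score of each new observation depends on everything that came before it, which makes the exact maximization impractical. \citet{TH} therefore compute each score from the last $m+1$ observations only. Their main theorem says that the error this causes in the Fisher Information is exponentially small in $m$.

The difficulty is that the theorem concerns a derivative. It is not enough that the full and truncated predictions are close; their derivatives in $\theta$ must be close too. We know of three ways to prove results of this kind. \citet{TH} adapt Lemma 12.5.3 of \citet{Cappe}, which continues the work of \citet{BRR} and \citet{DMR}. There each score is written as a difference of two sums of smoothed expectations, forgetting is proved for both the forward and the backward smoothing kernels, and the terms of the four sums are paired according to their position in time. \citet{LM} and \citet{TD} begin with stability of the filter and then analyze the derivatives of the normalized filter. \citet{Cheng}, working in continuous time, proves contraction in Hilbert's metric and transfers it to derivatives by finite differences and bounds on higher derivatives.

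This paper takes a more direct route. The discrepancy between two unnormalized filters $a$ and $b$ is recorded in the skew-symmetric matrix $ab^\top-ba^\top$, and a filtering step with matrix $A$ acts on it by the linear map $S\mapsto ASA^\top$. This map contracts \emph{every} skew-symmetric matrix by a factor $\rho$, in a weighted sense, and differentiation preserves skew-symmetry. When a composition of $n$ such maps is differentiated, each term of the product rule thus keeps at least $n-1$ contractions. The proof needs no smoothing distributions, time reversal, pairing of terms, higher derivatives or earlier theorem on filter stability.

Several ingredients are borrowed. The exterior product of two filters was used to study filter stability by \citet{AZ}, and its linear recursion is written out in \citet{Chigansky}. Our Lemma \ref{lem:skew} extends the oscillation inequality for positive matrices \citep{Birkhoff,Hopf} to general skew-symmetric matrices, and its proof uses Doeblin's device of subtracting a common part. Lemma \ref{lem:regular} is a familiar type of bound for the score recursion found, for example, in \citet{DDS}. What we have not seen elsewhere is the use of one contraction on all skew-symmetric matrices to treat the filter and its derivative together.

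The paper has three parts: (i) the approximation theorem, stated in Section \ref{sec:pofi} and proved in full in Appendix \ref{app:main}, (ii) a comparison with the explicit constant of \citet{TH} (Appendix \ref{sec:constant}) and (iii) the resulting guarantee for their dynamic program (Section \ref{sec:dp} and Appendix \ref{sec:best}). As they do, we consider finite spaces and a scalar parameter.

\section{Framework and Assumptions} \label{sec:framework}

The hidden states $x_t$, observations $y_t$ and controls $u_t$ take values in finite sets $\mathcal{X}$, $\mathcal{Y}$ and $\mathcal{U}$, and the experiment ends at time $T$. The transition probabilities $p(x'|x,u)$ and observation probabilities $p(y|x)$ depend on a real parameter, and are differentiable at its true value $\theta$, an interior point of the parameter set. Differentiation is denoted by $\partial$ or by a dot. All inequalities are evaluated at $\theta$.

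A control policy chooses $u_t$ from $(y_{0:t},u_{0:(t-1)})$, possibly at random, and is held fixed when we differentiate. The initial state has a fixed distribution $\nu_0$, which may be a point mass. The one-step prediction, its score and the Fisher Information are
\[
f_t(y)=p(y_{t+1}=y\,|\,y_{0:t},u_{0:t}),\qquad s_t=\partial\log f_t(y_{t+1}),\qquad FI=E\sum_{t=0}^{T-1}s_t^2 .
\]

\subsection{Partial Observation Fisher Information} \label{sec:pofi}

For $t>m$, the truncated prediction restarts the filter at time $t-m$ from a fixed prior $\nu_{t-m}$:
\[
f_{t,m}(y)=p(y_{t+1}=y\,|\,y_{(t-m):t},u_{(t-m):t},\nu_{t-m}).
\]
The priors are arbitrary as long as this conditional probability is defined, that is, $\sum_x p(y_{t-m}|x)\nu_{t-m}(x)>0$. For $t\le m$ nothing is discarded and $f_{t,m}=f_t$. The Partial Observation Fisher Information is
\[
POFI_m=E\sum_{t=0}^{T-1}s_{t,m}^2,\qquad s_{t,m}=\partial\log f_{t,m}(y_{t+1}),
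\]
with the same expectation as in $FI$. We use the mixing condition of \citet{TH} unchanged.

\begin{myassump} \label{mixing}
Strong Mixing. There are functions $\varsigma^-,\varsigma^+:\mathcal{Y}\to(0,\infty)$ and probability distributions $K^u(y,\cdot)$ on $\mathcal{X}$ such that
\[
\varsigma^-(y)K^u(y,B)\le\sum_{x'\in B}p(y|x')\,p(x'|x,u)\le\varsigma^+(y)K^u(y,B)
\]
for all $x$, $y$, $u$ and $B\subseteq\mathcal{X}$.
\end{myassump}

Set $\rho=\max_y\{1-\varsigma^-(y)/\varsigma^+(y)\}\in[0,1)$. Let $\Phi$ and $\Gamma$ be the smallest constants for which
\begin{equation} \label{eq:phi}
\big|\partial\{p(y|x')\,p(x'|x,u)\}\big|\le\Phi\,p(y|x')\,p(x'|x,u),\qquad |\partial p(y|x)|\le\Gamma\,p(y|x)
\end{equation}
hold for all arguments. They are finite, because a nonnegative function has derivative zero at an interior point where it vanishes. With the convention $0^0=1$, put
\[
C=\max\Big\{\Gamma,\frac{\Phi}{1-\rho}\Big\},\qquad \varepsilon_m=64\,C\,\{C\rho+(m+1)\Phi\}\,\rho^m .
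\]

\begin{theorem} \label{thm:main}
Suppose that Assumption \ref{mixing} holds at $\theta$. For every $0\le m<T$ and every control policy,
\[
|FI-POFI_m|\le(T-1-m)\,\varepsilon_m\le c_1(T-1-m)\,\rho^{m/2},
\]
where $c_1=128\,C^2$.
\end{theorem}

The outer inequality is Theorem 1 of \citet{TH}, with the same $\rho$. Their appendix gives an explicit constant, which is $128\Phi^2/(1-\rho)^2$ plus a nonnegative term. Appendix \ref{sec:constant} shows that, whenever their constant is defined, we may take $c_1=128\Phi^2/(1-\rho)^2$.

\subsection{The Dynamic Program} \label{sec:dp}

The truncated predictions lead to a dynamic program whose state is the window $z_t=(y_{(t-m):t},u_{(t-m):(t-1)})$, with negative times omitted. Starting from $V_T=0$, it computes
\begin{equation} \label{eq:dp}
V_t(z_t)=\max_{u_t}\sum_{y_{t+1}}f_{t,m}(y_{t+1})\,\{s_{t,m}^2+V_{t+1}(z_{t+1})\}.
\end{equation}
Let $\pi_m^*$ be a policy that attains these maxima, and let $\pi^*$ maximize $FI$ over all policies.

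\begin{theorem} \label{thm:best}
Suppose that Assumption \ref{mixing} holds at $\theta$, and let $N=T-1-m\ge0$. Then
\[
0\le FI(\pi^*)-FI(\pi_m^*)\le(2N+N^2/4)\,\varepsilon_m\le c_1T(T+1)\,\rho^{m/2}.
\]
The same holds when $\pi_m^*$ is replaced by any policy $\pi$ with $POFI_m(\pi)\ge POFI_m(\pi_m^*)$.
\end{theorem}

This contains Theorem 2 of \citet{TH}, whether the approximate policy is understood as the output of \eqref{eq:dp} or as an exact maximizer of $POFI_m$.

\section{Discussion}

In the proof, a single inequality bounds the scores, makes the two predictions approach each other, and makes their derivatives do so as well. The bounds hold for every possible record of observations and controls, so the policy plays no part until the final expectation. The exponent $m/2$ in the original proof comes from dividing the window at its midpoint, with forward forgetting used on one half and backward forgetting on the other. Here the window is never divided, and the exponent is $m$.

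We have kept the strong mixing assumption, which requires the process to mix in one step. The works cited in Section \ref{sec:intro} also cover continuous spaces and, in some cases, higher derivatives; we make no claim about those settings.

\appendix

\section{Matrix Identities and Proofs} \label{app:main}

Vectors are columns and $\one$ is the vector of ones. Absolute values and inequalities are taken entry by entry. We write $a\wedge b=ab^\top-ba^\top$, so that $Aa\wedge Ab=A(a\wedge b)A^\top$.

\subsection{Mixing Conditions}

\begin{mydef}
Let the matrix $A$ and the vector $a$ be differentiable, nonnegative and nonzero at $\theta$. We call $A$ admissible if
\[
A_{ij}\ge(1-\rho)A_{ik}\quad\text{for all }i,j,k,\qquad\text{and}\qquad|\dot A|\le\Phi A.
\]
We call $a$ regular if $|\dot a-ca|\le Ca$ for some real number $c$.
\end{mydef}

The matrix $A$ need not be square. Regularity is equivalent to
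\begin{equation} \label{eq:regular}
|\dot a\wedge a|\le2C\,aa^\top,
\end{equation}
since both say that $\dot a_i=0$ when $a_i=0$ and that the other ratios $\dot a_i/a_i$ lie in an interval of length $2C$.

\begin{mylemma} \label{lem:skew}
Let $A$ be admissible, and let $S$ be skew-symmetric with $|S|\le\gamma\,vv^\top$, where $\gamma\ge0$ and $v\ge0$. Then $ASA^\top$ and $\dot ASA^\top+AS\dot A^\top$ are skew-symmetric, and
\[
|ASA^\top|\le\rho\gamma\,(Av)(Av)^\top,\qquad|\dot ASA^\top+AS\dot A^\top|\le2\Phi\gamma\,(Av)(Av)^\top.
\]
\end{mylemma}

\begin{proof}
Skew-symmetry is clear, and the second bound follows from $|\dot A|\le\Phi A$. The first says that $|q^\top Sr|\le\rho\gamma(q^\top v)(r^\top v)$ for any two rows $q^\top,r^\top$ of $A$. Zero rows are trivial, so by homogeneity we may scale both rows to have largest entry 1. Their entries then lie in $[1-\rho,1]$. By symmetry we may assume $q^\top v\le r^\top v$. The vector $d=q-(1-\rho)r$ now satisfies $d\ge0$ and $d^\top v\le\rho\,q^\top v$. Since $r^\top Sr=0$,
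\[
|q^\top Sr|=|d^\top Sr|\le\gamma(d^\top v)(r^\top v)\le\rho\gamma(q^\top v)(r^\top v).\qedhere
\]
\end{proof}

\subsection{Bounds on the Score}

\begin{mylemma} \label{lem:regular}
Let $a$ be regular. Then $|\partial\log(a_i/\one^\top a)|\le2C$ whenever $a_i>0$, and $Aa$ is regular for every admissible $A$.
\end{mylemma}

\begin{proof}
Both $\dot a_i/a_i$ and $\one^\top\dot a/\one^\top a$ are within $C$ of $c$, which gives the first claim. Next, $Aa\ne0$ because $A$ has a strictly positive row, and
\[
\partial(Aa)\wedge Aa=A(\dot a\wedge a)A^\top+\dot Aa\wedge Aa.
\]
By \eqref{eq:regular} and Lemma \ref{lem:skew}, this is at most $(2C\rho+2\Phi)(Aa)(Aa)^\top$ in absolute value. Finally $C\rho+\Phi\le C$.
\end{proof}

\begin{mylemma} \label{lem:forget}
Let $P=A_n\cdots A_1$ be a product of $n\ge1$ admissible matrices, and let $a,b$ be regular with $Pa$ and $Pb$ strictly positive. Put $f=Pa/\one^\top Pa$, $g=Pb/\one^\top Pb$ and $\kappa=(C\rho+n\Phi)\rho^{n-1}$. Then for every $i$,
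\[
|f_i-g_i|\le2\rho^n(f_i+g_i),\qquad|\partial\log f_i-\partial\log g_i|\le16\kappa.
\]
\end{mylemma}

\begin{proof}
Multiplying $a$ and $b$ by positive scalar functions of the parameter does not change $f$ or $g$. By choosing the values and the derivatives of these two scalars, we can arrange that, at $\theta$,
\[
\one^\top Pa=\one^\top Pb=1,\qquad|\dot a|\le Ca,\qquad|\dot b|\le Cb.
\]
Let $v=a+b$ and $w=Pv$, so that $w=f+g$ and $\one^\top w=2$ at $\theta$. We have $|a\wedge b|\le vv^\top$ and $|\partial(a\wedge b)|\le2C\,vv^\top$. Consider
\[
D=Pa\wedge Pb=A_n\cdots A_1\,(a\wedge b)\,A_1^\top\cdots A_n^\top.
\]
By the product rule, $\dot D$ is a sum of $n+1$ terms. In one of them $a\wedge b$ is replaced by its derivative. In each of the others, one map $S\mapsto A_kSA_k^\top$ is replaced by $S\mapsto\dot A_kSA_k^\top+A_kS\dot A_k^\top$. Applying Lemma \ref{lem:skew} $n$ times to $D$, and to each of these terms, gives
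\begin{equation} \label{eq:D}
|D|\le\rho^n\,ww^\top,\qquad|\dot D|\le(2C\rho^n+2n\Phi\rho^{n-1})\,ww^\top=2\kappa\,ww^\top.
\end{equation}

Now let $\alpha=(Pa)_i\,\one^\top Pb$ and $\beta=(Pb)_i\,\one^\top Pa$. As functions of the parameter, $\alpha/\beta=f_i/g_i$ and $\alpha-\beta=(D\one)_i$. At $\theta$ we have $\alpha=f_i$ and $\beta=g_i$, so summing row $i$ in \eqref{eq:D} gives
\[
|\alpha-\beta|\le2\rho^n(\alpha+\beta),\qquad|\dot\alpha-\dot\beta|\le4\kappa(\alpha+\beta).
\]
The first of these is our first claim. By the product rule again, $|\dot\alpha/\alpha|$ and $|\dot\beta/\beta|$ are at most $2(C+n\Phi)$. Hence
\[
\left|\frac{\dot\alpha}{\alpha}-\frac{\dot\beta}{\beta}\right|
=\left|2\,\frac{\dot\alpha-\dot\beta}{\alpha+\beta}-\frac{\alpha-\beta}{\alpha+\beta}\left(\frac{\dot\alpha}{\alpha}+\frac{\dot\beta}{\beta}\right)\right|
\le8\kappa+8\rho^n(C+n\Phi)\le16\kappa.\qedhere
\]
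\end{proof}

\subsection{Bounds on Fisher Information} \label{sec:bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a possible record of observations and controls, and define
\[
b_k(x)=p(y_k|x)\,\nu_k(x),\qquad L_k(x',x)=p(y_k|x')\,p(x'|x,u_{k-1}),\qquad G_t(y,x)=\sum_{x'}p(y|x')\,p(x'|x,u_t).
\]
The vectors $b_k$ are regular, because $\Gamma\le C$. The matrices $L_k$ and $G_t$ are admissible, by \eqref{eq:phi} and Assumption \ref{mixing} with $B=\{x'\}$ and $B=\mathcal{X}$. The latter choice also shows that $G_t$ is strictly positive.

Let $t>m$, and put
\[
P=G_tL_t\cdots L_{t-m+1},\qquad a=L_{t-m}\cdots L_1b_0,\qquad b=b_{t-m}.
\]
By Bayes' rule, $f_t=Pa/\one^\top Pa$ and $f_{t,m}=Pb/\one^\top Pb$. Lemma \ref{lem:regular} shows that $a$, $Pa$ and $Pb$ are regular and that $|s_t|,|s_{t,m}|\le2C$. Lemma \ref{lem:forget} with $n=m+1$ then gives
\[
|s_t^2-s_{t,m}^2|\le4C\,|s_t-s_{t,m}|\le64\,C\,\{C\rho+(m+1)\Phi\}\rho^m=\varepsilon_m.
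\]
For $t\le m$ the two scores are equal. Summing over the other $T-1-m$ values of $t$ and taking expectations proves the first inequality. For the second, the inequality of arithmetic and geometric means gives
\begin{equation} \label{eq:amgm}
(m+1)\rho^{m/2}\le1+\rho+\dots+\rho^m\le\frac1{1-\rho},
\end{equation}
so that $\varepsilon_m\le64\,C\{C+\Phi/(1-\rho)\}\rho^{m/2}\le128\,C^2\rho^{m/2}$.
\end{proof}

\section{Further Results}

\subsection{The Explicit Constant} \label{sec:constant}

The constant of \citet{TH} is expressed through the supremum of $|\partial\log\{p(y|x')p(x'|x,u)\}|$ over all arguments, which is our $\Phi$. For this to be defined, every state $x'$ must at least have $p(x'|x,u)>0$ for some $x$ and $u$. Under that condition we show that
\[
\varepsilon_m\le\frac{128\,\Phi^2}{(1-\rho)^2}\,\rho^{m/2}.
\]
If $C=\Phi/(1-\rho)$, this has just been proved, so suppose that $C=\Gamma$. Summing the first inequality of \eqref{eq:phi} over $y$ gives $|\partial p(x'|x,u)|\le\Phi\,p(x'|x,u)$. Choosing $x,u$ with $p(x'|x,u)>0$ and using the product rule in the same inequality, we get $|\partial p(y|x')|\le2\Phi\,p(y|x')$. Thus $C\le2\Phi$, and
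\[
\varepsilon_m\le128\,\Phi^2\,\{2\rho^{1+m/2}+(m+1)\rho^{m/2}\}\,\rho^{m/2}.
\]
By \eqref{eq:amgm} and $2\rho^{1+m/2}\le\rho+\rho^{m+1}$, the expression in braces is at most $\rho+(1+\rho+\dots+\rho^{m+1})\le(1-\rho)^{-2}$, as required. \citet{TH} use the same constant in both of their theorems, so this comparison covers Theorem \ref{thm:best} too.

\subsection{Best Possible Fisher Information} \label{sec:best}

The remaining step is a standard comparison of two decision processes with nearby transition probabilities, as in the simulation lemma of \citet{KS}.

\begin{proof}[Proof of Theorem \ref{thm:best}]
Consider a surrogate experiment in which $y_0$ has its true distribution but $y_{t+1}$ is drawn from $f_{t,m}$. Let $J(\pi)$ be the expectation of $\sum_t s_{t,m}^2$ in this experiment under the policy $\pi$. By \eqref{eq:dp}, the process $\sum_{k<t}s_{k,m}^2+V_t(z_t)$ is a supermartingale there under every policy, and a martingale under $\pi_m^*$. Hence $\pi_m^*$ maximizes $J$.

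Run the true and surrogate experiments together, with the same $y_0$, the same policy and the same randomization. While their histories agree, couple the next observations maximally. For $t\le m$ they then have the same $y_{t+1}$. At each of the $N$ later steps, the first bound of Lemma \ref{lem:forget}, applied as in Appendix \ref{sec:bounds}, shows that they separate with probability
\[
\tfrac12\sum_y|f_t(y)-f_{t,m}(y)|\le2\rho^{m+1}.
\]
Only the last $N$ rewards can differ, and each lies in $[0,4C^2]$. For every policy, therefore,
\[
|J-POFI_m|\le\eta:=8C^2N^2\rho^{m+1}\le N^2\varepsilon_m/8.
\]
If $POFI_m(\pi)\ge POFI_m(\pi_m^*)$, it follows that
\[
POFI_m(\pi)\ge J(\pi_m^*)-\eta\ge J(\pi^*)-\eta\ge POFI_m(\pi^*)-2\eta.
\]
Applying Theorem \ref{thm:main} to $\pi$ and to $\pi^*$ gives $FI(\pi^*)-FI(\pi)\le2N\varepsilon_m+2\eta\le(2N+N^2/4)\varepsilon_m$. This difference is nonnegative by the choice of $\pi^*$, and $2N+N^2/4\le(N+1)(N+2)\le T(T+1)$.
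\end{proof}

\end{document}
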